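# HOW MANY AVERAGES DOES IT TAKE TO TRACK THE C-INDEX: A SHARP LIMIT ON VALUE-MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Survival likelihoods can change while the concordance index (C-index) stays fixed, and recent work traces this to their sensitivity to the scale of the score. We identify a second obstruction, which remains after every score is replaced by its rank. Consider any loss that is a function, however irregular, of $k$ fixed per-subject averages. If the covariates determine the outcome and event times are continuous, two scores receive the same loss while their C-indices differ by $\Omega(k^{-3/4})$. The exponent is optimal. An explicit quadratic function of $k$ averages stays within $O(k^{-3/4})$ of one minus the C-index, for every score on every population, whereas a square histogram of the same size gives $k^{-1/2}$. With $K\ge3$ equally likely event times the sharp rate is $\min(\sqrt K/k,\,k^{-3/4})$. The constants depend only on the probabilities of an event and of a comparable pair. For noisy outcomes we prove a floor of order $1/k$ in an uncensored proportional hazards population with three risk groups, even when the averages are chosen adaptively. The lower bounds concern population losses and worst-case scores, not particular training runs.

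## 1 INTRODUCTION

A likelihood averages over subjects, while the C-index averages over pairs. Anyone who reads the first as a proxy for the second assumes that little is lost in between. This paper determines how much must be lost.

Anonymous (2027) calls a loss *value-monotone* if it is a decreasing function of the C-index up to a stated tolerance. That paper shows that the Cox and discrete-time likelihoods have no finite tolerance on classes closed under certain order-preserving moves. It also shows that the pairwise sigmoid concordance loss (SCL) has a tolerance of the order of its temperature when score gaps have bounded density. It proposes checking whether a loss shares the invariances of the metric.

Its experiments suggest that invariance is only part of the matter. A Spearman-type loss, a learned surrogate and two calibration objectives all track the C-index much less closely than the SCL, although the first is built from ranks. Perhaps better per-subject terms, or more of them, would close the gap. We allow $k$ arbitrary terms, combined in an arbitrary way, and find the best achievable rate.

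**Contributions.**

- We prove a lower bound of order $k^{-3/4}$ for every loss built from $k$ fixed averages, when the covariates determine the outcome and event times are continuous (Theorem 1). Without censoring, one average cannot resolve C-index differences below $1/4$ (Proposition 1).
- We construct a loss that attains this rate on every population, with no logarithmic factor and no condition on score gaps (Theorem 2). The two bounds also match for $K\ge3$ equally likely event times.
- We prove a floor of order $1/k$ that covers adaptively chosen averages and a three-group proportional hazards population (Theorem 3). One adaptive average suffices to reach it up to logarithms (Proposition 2).

These are results about rates. The constants are far apart, and the construction is not offered as a training objective.

## 2 RELATED WORK

**Value alignment.** Value-monotonicity and the SCL are studied by Anonymous (2027) and Chen et al. (2026). Huang et al. (2022) learn a surrogate that orders models as the metric does. Consistency results (Elgui et al., 2023) and convex calibration dimension (Ramaswamy & Agarwal, 2016) concern minimizers. We instead count the numbers pooled across subjects, and we assume no convexity.

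**Kendall's tau from linear statistics.** Without censoring or ties, the C-index is an affine function of Kendall's $\tau_K$, while Spearman's $\rho_S$ is a single average. Daniels (1950) proved $|3\tau_K-2\rho_S|\le1$, and Schreyer et al. (2017) found the exact joint range. Proposition 1 reuses the extremal configurations of Daniels' inequality against every single average.

For many averages, the usual summary is a two-way histogram (Xiao, 2017). With $k$ cells in a square quantile grid, its worst-case error is of order $k^{-1/2}$. Deterministic inner-product sketches (Nelson et al., 2012) have the same exponent. We know of no earlier fixed summary with exponent $3/4$, and of no matching lower bound for arbitrary features.

**Widths and sketches.** Finding spiky vectors in a large subspace by projecting coordinate vectors is a standard device, which Nelson et al. (2012) use and trace to Gluskin. The closest relative of Lemma 1 is the theorem of Malykhin & Ryutin (2016) that a product of octahedra is badly approximated by half-dimensional subspaces. We need to control all rows and all columns at once. We do so by freezing constraints, an idea from discrepancy theory (Beck & Fiala, 1981).

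Our upper bound uses Reed–Solomon incoherent vectors (Kautz & Singleton, 1964; DeVore, 2007). It divides a budget among dyadic scales, as is customary in the theory of widths.

## 3 LOSSES BUILT FROM AVERAGES

**Setup.** A subject is $Z=(X,T,\delta)$, where $\delta=1$ marks an event. Each subject also carries an uninformative covariate $\xi$, uniform on $(0,1)$ and independent of $Z$. A score is a measurable function $f=f(X,\xi)$. Primes denote an independent subject. Put $\pi=\Pr(\delta=1)$ and $p=\Pr(T<T',\delta=1)$, and assume $p>0$. With score ties counted as one half,

$$C(f)=\frac12+\frac1{2p}\,\mathbb E\big[\delta\,\mathbf 1\{T<T'\}\operatorname{sgn}(f-f')\big].\tag{1}$$

The rank of a score is $U=F_f(f)$, where $F_f$ is its distribution function.

**Definition 1 ($k$-average loss).** *A $k$-average loss has the form*

$$L(f)=\Phi\big(\mathbb E\,\psi_1(f,U,Z),\dots,\mathbb E\,\psi_k(f,U,Z)\big).$$

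*The measurable features $\psi_i$ and the arbitrary function $\Phi$ may depend on the population but not on $f$. We require only that $|\psi_i(u,u,Z)|$ be bounded, for $u\in[0,1]$, by an integrable function of $Z$. In an* adaptive *$k$-average loss, each feature may also depend on the values of the earlier averages.*

**Removing the scale.** Our lower bounds use only the class $\mathcal U$ of scores that are uniformly distributed on $(0,1)$. On this class $f=U$, and no two distinct members share an ordering. There is therefore no order-preserving direction left to exploit.

The gap of a comparable pair has density at most $1/p$ on $\mathcal U$. By Theorem 1 of Anonymous (2027), the SCL at temperature $\tau$ is thus within $2\tau/p$ of $1-C$ throughout $\mathcal U$.

To avoid dependence on the units of the loss, we measure its *resolution*,

$$\operatorname{res}(L)=\sup\{C(f)-C(g):\ f,g\in\mathcal U,\ L(g)\le L(f)\}.$$

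This is the most concordance that selecting by the loss can cost. Suppose $L=h(C)$ up to tolerance $\varepsilon$, where $h$ decreases with slope at least one in magnitude. Then $\operatorname{res}(L)\le2\varepsilon$.

**Assumption S (saturated population).** The covariates $X$ determine $(T,\delta)$. Given $\delta=1$, the time $T$ is either atomless, in which case we write $K=\infty$, or uniform on $K\ge3$ points. The law of the censored times is unrestricted.

Assumption S idealizes a cohort with distinct covariate rows, in which a flexible model can give any score to any subject. The condition $K\ge3$ is needed. With two event times and no censoring, the Mann–Whitney identity makes $C$ an affine function of one average on $\mathcal U$.

**Proposition 1 (One average).** *Assume S with $K=\infty$ and no censoring. Every one-average loss has $\operatorname{res}(L)\ge1/4$. If $L=\mathbb E\psi$ is itself an average, then $\sup_{\mathcal U}|L-(1-C)|\ge1/6$, with equality for $L=\frac12-\frac13\rho_S$.*

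*Proof sketch.* A random cyclic shift of the correct ranking has the same mean features as a random cyclic shift of the reversed one. The shifts can be paired so that the C-indices in each pair differ by at least $1/4$. See Appendix A.1. □

For general $k$ the rate is

$$R(k,K)=\min\big(\sqrt K/k,\ k^{-3/4}\big).$$

**Theorem 1 (Lower bound).** *Assume S. For every $k\ge1$ and every $k$-average loss, there are $f,g\in\mathcal U$ whose $k$ averages all coincide and for which*

$$C(f)-C(g)\ \ge\ 10^{-7}\,\frac{\pi^2}{p}\,R(k,K).$$

The proof depends on the following fact about large spaces of matrices.

**Lemma 1 (Spikes with balanced margins).** *Let $m\ge\ell\ge1$, and let $N\subseteq\mathbb R^{m\times\ell}$ be a subspace of codimension at most $m\ell/4-1$. Then some $x\in N$ satisfies*

$$\max_i\sum_jx_{ij}^2\le4,\qquad\max_j\sum_ix_{ij}^2\le\frac{4m}\ell,\qquad\sum_{i,j}|x_{ij}|^3\ge\frac m{34}.$$

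*Proof sketch of Theorem 1.* For $K=\infty$, cut the plane of score and time into a grid with about $m\asymp\sqrt k$ rows and columns. Lemma 1 gives a perturbation that the features cannot see and that fits within the margins. It has size $m^{-3/2}$ in one cell of each of $\Omega(m)$ rows. We then choose a base score that puts mass of order $1/m$ in those same cells. Since $C$ is quadratic, the cross term is of order $m\cdot m^{-1}\cdot m^{-3/2}\asymp k^{-3/4}$. See Appendices A.2 and A.3. □

## 4 A LOSS THAT ATTAINS THE BOUND

**Theorem 2 (Upper bound).** *There is a universal constant $c_1$ with the following property. Take any population with $p>0$ and at most $K\le\infty$ distinct event times, and any $k\ge1$. There is an explicit $k$-average loss, with $\Phi$ of degree at most two and features depending only on $(U,T,\delta)$, such that*

$$|L(f)-(1-C(f))|\ \le\ \frac{c_1}p\,R(k,K)\qquad\text{for every score }f.$$

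Ties and arbitrary censoring are allowed, and the population may be the empirical law of a finite cohort. Under S, Theorems 1 and 2 show that the best resolution has exact order $R(k,K)$ for fixed $\pi$ and $p$. In continuous time, resolution $\varepsilon$ therefore takes $\Theta(\varepsilon^{-4/3})$ averages.

*Proof sketch.* Classify a pair by the first binary digit at which its score ranks differ and the first at which its time ranks differ. Count the coarse classes exactly and discard the very fine ones. In between, keep the finer coordinate and hash the coarser one. A collision matters only if the pair is already close in the finer coordinate, which is rare for ranks. At the critical scale the two factors are $k^{-1/4}$ and $k^{-1/2}$. See Appendix A.4. □

## 5 NOISE, ADAPTIVITY AND FAMILIAR LOSSES

**Noisy outcomes.** Let $G=G(X)$ be uniform on $\{1,2,3\}$, and define

$$\Gamma_{gh}=\mathbb E\big[\delta\mathbf 1\{T<T'\}-\delta'\mathbf 1\{T'<T\}\mid G=g,\,G'=h\big],\qquad\chi=\Gamma_{12}+\Gamma_{23}+\Gamma_{31}.$$

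**Theorem 3 (A floor without Assumption S).** *For every such $G$ and every adaptive $k$-average loss, two scores in $\mathcal U$ that depend only on $(G,\xi)$ have equal loss and C-indices at least $|\chi|/(2592\,pk)$ apart.*

Consider an uncensored continuous-time proportional hazards model with distinct relative hazards $\lambda_1,\lambda_2,\lambda_3$. There $\Gamma_{gh}=(\lambda_g-\lambda_h)/(\lambda_g+\lambda_h)$, so $\chi=-\Gamma_{12}\Gamma_{23}\Gamma_{31}\neq0$.

**Adaptivity changes the exponent.** The restriction to fixed features in Theorem 1 cannot be removed.

**Proposition 2 (One adaptive average).** *For every population with $p>0$ and every $k\ge2$, some adaptive $k$-average loss is within $c_2\log^5k/(pk)$ of $1-C$ at every score, with $c_2$ universal. Only its last feature depends on earlier averages.*

**Which losses are covered.** For a model that outputs survival curves, restrict attention to a family of curves indexed by $u\in[0,1]$. Take the derived risk to be strictly increasing in $u$ and the bin probabilities to be bounded away from zero.

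- Discrete-time likelihoods, Brier scores with fixed weights, and their weighted sums are one-average losses. So is a Spearman objective with hard ranks and fixed targets on $\mathcal U$.
- A learned surrogate that mean-pools a $k$-dimensional embedding (Zaheer et al., 2017) is a $k$-average loss, however large the networks before and after the pooling.
- The Cox partial likelihood with $K$ event times and Breslow ties uses $K+1$ averages.
- In continuous time the Cox loss is not generally a function of finitely many averages. On the scores of Theorem 3, however, it depends only on the six numbers $\mathbb E[f\mathbf 1\{G=g\}]$ and $\mathbb E[e^f\mathbf 1\{G=g\}]$, so that theorem applies.

The bounds also limit compression of the SCL. Under S with $K=\infty$, reproducing its value to within $\tau$ on $\mathcal U$ requires $\Omega(\tau^{-4/3})$ fixed averages. By Theorem 2, that many suffice for a tolerance of order $\tau/p$.

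## 6 DISCUSSION

Sharing the invariances of the C-index does not make a loss readable as the C-index. The loss must also retain enough of the joint law of rank and outcome. For fixed averages in a saturated population, Theorems 1 and 2 say how much.

Four restrictions remain:

- The bad scores are chosen after the features. A given training run may avoid them, and random features may do better on scores chosen independently of them.
- The exponent $3/4$ is proved necessary only under S. For noisy outcomes we prove only $1/k$.
- The dependence on censoring is not matched, since the two bounds differ by a factor $\pi^2$.
- The features in Theorem 2 are step functions of ranks, so they supply a value to monitor but no useful gradient.

## A THEORETICAL RESULTS AND PROOFS

For $f\in\mathcal U$ we abbreviate $\mathbb E\psi(f,f,Z)$ to $\mathbb E\psi(f)$.

### A.1 One average (Proposition 1)

Let $W=1-F_T(T)$, which is uniform and a function of $X$. Define two families in $\mathcal U$,

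$$f_s=(W+s)\bmod1,\qquad g_s=(s-W)\bmod 1.$$

The score $f_s$ misorders exactly the pairs separated by its wrap-around point. The score $g_s$ orders correctly exactly the pairs separated by its own. For $s\in[0,1]$ this gives

$$C(f_s)=1-2s(1-s),\qquad C(g_s)=2s(1-s).$$

For $s\in[0,\frac12]$ it follows that

$$C(f_s)-C(g_{s+1/2})=\tfrac14+(2s-\tfrac12)^2\ge\tfrac14 .$$

The left side has period $\frac12$, so the inequality holds for all $s$.

For a fixed subject, either score sweeps $(0,1)$ uniformly as $s$ runs through a period. Hence the bounded periodic function $\Delta(s)=\mathbb E\psi(f_s)-\mathbb E\psi(g_{s+1/2})$ has mean zero.

Now replace $s$ by $s+\eta\xi$ in both scores, for a small $\eta>0$. They remain in $\mathcal U$, and their averages differ by $\int_0^1\Delta(s+\eta t)\,dt$. This is continuous in $s$ and has mean zero, so it vanishes at some $s$. There the two losses are equal.

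The replacement changes the order of a pair only if the original scores are within $\eta$ of each other, or one of them exceeds $1-\eta$. Each C-index therefore moves by at most $4\eta$. Thus $\operatorname{res}(L)\ge\frac14-8\eta$, and we let $\eta\to0$.

If $L=\mathbb E\psi$, its means over the two families agree, while the mean C-indices are $2/3$ and $1/3$. This forces an error of at least $1/6$. Finally, let $\tau_K$ and $\rho_S$ be the rank correlations of $f$ with $W$. Then

$$\tfrac12-\tfrac13\rho_S-(1-C)=\tfrac16(3\tau_K-2\rho_S).$$

Daniels' inequality $|3\tau_K-2\rho_S|\le1$, valid for any pair of continuous random variables, bounds this by $1/6$ in absolute value. □

### A.2 Spikes with balanced margins (Lemma 1)

We build matrices $x^t\in N$ with squared Frobenius norm $t$, starting from $x^0=0$. Call a row *closed* if its squared norm is at least $1/2$. Call a column *closed* if its squared norm is at least $m/\ell$.

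Suppose $t\le m/12$. At most $2t$ rows and $t\ell/m$ columns of $x^t$ are closed. Together they contain at most $3t\ell\le m\ell/4$ entries. Let $N_t$ consist of the elements of $N$ that vanish on these entries and are orthogonal to $x^t$. Then

$$\dim N_t\ge m\ell-(m\ell/4-1)-m\ell/4-1=m\ell/2.$$

The orthogonal projection $P$ onto $N_t$ has trace at least $m\ell/2$. So some coordinate vector $e$ has $\langle Pe,e\rangle\ge1/2$. Put $v=\pm Pe/\|Pe\|$, with the sign chosen so that $v_ex^t_e\ge0$, and set $x^{t+1}=x^t+v$.

Orthogonality gives $\|x^{t+1}\|^2=t+1$. Moreover

$$|x^{t+1}_e|\ge|v_e|=\langle Pe,e\rangle^{1/2}\ge2^{-1/2}.$$

The row of $e$ was open, because $v_e\ne0$, and it is now closed. Closed rows and columns never change again.

Run this step for $t=0,\dots,\lfloor m/12\rfloor$. The final matrix has more than $m/12$ entries of size at least $2^{-1/2}$. Hence $\sum|x_{ij}|^3\ge m/(12\cdot2^{3/2})\ge m/34$.

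A row or column changes only while it is open, and one step changes its norm by at most one. So row norms are at most $2^{-1/2}+1\le2$, and column norms are at most $\sqrt{m/\ell}+1\le2\sqrt{m/\ell}$. □

### A.3 The lower bound (Theorem 1)

Set $\ell=\min(\lfloor K/3\rfloor,\lfloor\sqrt k\rfloor)$ and $m=\lceil4(k+1)/\ell\rceil$. Then

$$\ell\le m\le 9k/\ell,\qquad k\le m\ell/4-1,\qquad\ell\ge\tfrac15\min(K,\sqrt k).\tag{2}$$

**Scores from matrices.** Choose sets $E_1,\dots,E_{3\ell}$ of uncensored subjects with equal probabilities and total probability $\theta\ge\pi/2$, such that all times in $E_c$ precede all times in $E_{c+1}$. If $K=\infty$, use quantile intervals. Otherwise give each set $\lfloor K/(3\ell)\rfloor$ consecutive event times. Let $E$ be their union, and cut $(0,\theta)$ into $3m$ equal intervals.

Call a nonnegative $3m\times3\ell$ matrix $M$ *admissible* if its rows sum to $1/(3m)$ and its columns sum to $1/(3\ell)$. Using $\xi$, such a matrix defines a score $f_M$:

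- A subject in $E_c$ is sent to interval $r$ with probability $3\ell M_{rc}$, and is placed uniformly within it.
- A subject outside $E$ is placed uniformly in $(\theta,1)$.

Assumption S makes this a function of $(X,\xi)$. The row sums give $f_M\in\mathcal U$. Every average $\mathbb E\psi_i(f_M)$ is an affine function of $M$.

Define the symmetric bilinear form

$$Q(M,M')=\sum_{r,c,r',c'}\operatorname{sgn}(r-r')\operatorname{sgn}(c-c')\,M_{rc}M'_{r'c'}.$$

In (1), pairs with a member outside $E$ contribute an amount that does not depend on $M$. Pairs in the same $E_c$ contribute zero, because their scores are independent and identically distributed given the times. Pairs in the same score interval contribute zero for the same reason. The remaining pairs give

$$C(f_M)=\text{const}-\frac{\theta^2}{4p}\,Q(M,M).\tag{3}$$

**Three local patterns.** View $M$ as an $m\times\ell$ array of $3\times3$ blocks. Put

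$$o=\tfrac13(1,1,1)^\top,\qquad\alpha=\tfrac16(1,-2,1)^\top,\qquad\beta=\tfrac13(1,0,-1)^\top,$$

and let $\mathsf O=oo^\top$, $\mathsf A=\alpha\alpha^\top$ and $\mathsf B=\beta\beta^\top$. Entrywise, $|\mathsf A|\le\mathsf O$ and $|\mathsf B|\le\mathsf O$. All row and column sums of $\mathsf A$ and $\mathsf B$ vanish. A superscript $ij$ places a pattern in block $(i,j)$, with zeros elsewhere.

If $Y$ is supported on a block other than $(i,j)$, then $Q(\mathsf A^{ij},Y)=0$. Indeed, one of the two signs is constant between the blocks, and summing over the corresponding index annihilates $\mathsf A$.

Within one block, $Q(uu^\top,vv^\top)=S(u,v)^2$, where $S(u,v)=\sum_{r,r'}\operatorname{sgn}(r-r')u_rv_{r'}$. Direct calculation gives $S(\alpha,o)=0$ and $S(\alpha,\beta)=-1/9$. Therefore

$$Q(\mathsf A^{ij},\mathsf O^{ij})=0,\qquad Q(\mathsf A^{ij},\mathsf B^{ij})=\tfrac1{81}.\tag{4}$$

**The two scores.** Let $N$ be the space of $z\in\mathbb R^{m\times\ell}$ for which the linear parts of all $k$ averages vanish on $\sum z_{ij}\mathsf A^{ij}$. It has codimension at most $k$, so by (2) Lemma 1 supplies $x\in N$. Put

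$$z_{ij}=\frac{x_{ij}}{4m\sqrt\ell},\qquad y_{ij}=\frac{x_{ij}|x_{ij}|}{8m}.$$

Each of $|y|$ and $|z|$ has row sums at most $1/(2m)$ and column sums at most $1/(2\ell)$. For $y$ this is immediate from Lemma 1, and for $z$ it follows by Cauchy–Schwarz.

Hence there is a matrix $w\ge|y|+|z|$ with row sums $1/m$ and column sums $1/\ell$. To obtain it, note that the row deficits $d_i$ and column deficits $d'_j$ of $|y|+|z|$ are nonnegative and have the same total $d$. If $d>0$, add $d_id'_j/d$ to entry $(i,j)$.

The two matrices

$$M_\pm=\sum_{i,j}\big(w_{ij}\mathsf O^{ij}+y_{ij}\mathsf B^{ij}\pm z_{ij}\mathsf A^{ij}\big)$$

are then admissible. Their scores have identical averages, because $z\in N$. By (4) and the orthogonality between blocks,

$$Q(M_+,M_+)-Q(M_-,M_-)=\frac4{81}\sum_{i,j}y_{ij}z_{ij}=\frac4{81}\cdot\frac{\sum|x_{ij}|^3}{32m^2\sqrt\ell}\ge\frac4{88128\,m\sqrt\ell}.$$

Combining this with (3) and (2) gives

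$$C(f_{M_-})-C(f_{M_+})\ge\frac{\pi^2}{4\cdot88128\,p}\cdot\frac{\sqrt\ell}{9k}\ge10^{-7}\,\frac{\pi^2}p\,R(k,K).\qquad□$$

### A.4 The upper bound (Theorem 2)

**Ranks are rarely close.** We have $\Pr(U'\le t)\le t$ for all $t\ge0$. For every $s$ and every $h\ge0$, it follows that $\Pr(f'>s,\ U'\le F_f(s)+h)\le h$. Taking $h=0$ shows that $\operatorname{sgn}(f-f')=\operatorname{sgn}(U-U')$ almost surely. For general $h$ we obtain

$$\Pr(0<|U-U'|\le h)\le2h.\tag{5}$$

**Coding time.** Fix integers $\nu\ge\kappa\ge1$. We use one of two codes $V\in(0,1]$.

- *Case I:* $\nu=\kappa$ and $V=F_T(T)$. Then (5) holds for $V$ as well.
- *Case II:* $K<2^\kappa$ and $V=2^{-\kappa}(1+\#\{\text{event times}<T\})$.

In both cases $\delta\mathbf 1\{T<T'\}=\delta\mathbf 1\{V<V'\}$ almost surely.

**Dyadic expansion.** For $a\ge0$, let $I_a(u)$ be the interval of the form $((i-1)2^{-a},i2^{-a}]$ that contains $u$. Let $d_a(u)\in\{0,1\}$ indicate that $u$ lies in its upper half. Define

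$$H_{ab}=\delta\cdot\Big[\mathbf 1\{I_a(U)=I_a(U')\}\big(d_a(U)-d_a(U')\big)\Big]\cdot\Big[\mathbf 1\{I_b(V)=I_b(V')\}\big(1-d_b(V)\big)d_b(V')\Big].$$

Two distinct points lie in opposite halves of exactly one dyadic interval. Hence

$$\delta\,\mathbf 1\{V<V'\}\operatorname{sgn}(U-U')=\sum_{a,b\ge0}H_{ab},\tag{6}$$

and at most one term is nonzero. In Case II the terms with $b\ge\kappa$ vanish, and we omit them.

Call a function of the first subject times a function of the second a *product*. Its expectation is the product of two averages. The term $H_{ab}$ is a sum of $2\cdot2^{a+b}$ products.

**Three kinds of term.** Write $j=\max(a,b)-\nu$ and $n=\min(a,b)$.

- *Keep* $H_{ab}$ if $j<0$, or if $0\le j<\kappa/2$ and $n\le\kappa-2j$.
- *Hash* it if $0\le j<\kappa/2$ and $n>\kappa-2j$.
- *Drop* it if $j\ge\kappa/2$.

Call $U$ the finer coordinate if $a\ge b$, and call $V$ the finer coordinate otherwise. In Case II, $j\ge0$ forces $U$ to be the finer one. So (5) applies to the finer coordinate of every hashed or dropped term.

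In both cases, $j\ge0$ implies $n\le\kappa+j$. At most $6j$ terms are therefore hashed for each $j$.

To hash a term, set $q=2^{\lceil\kappa/2-3j/4\rceil}$. Since $j<\kappa/2$, we have $q^{12}>2^{3\kappa/2}>2^n$. We can thus assign distinct polynomials $P_I$ of degree below 12 over $\mathbb F_q$ to the $2^n$ intervals $I$ of length $2^{-n}$. In the coarser coordinate, replace $\mathbf 1\{I=I'\}$ by

$$\frac1q\sum_{s,t\in\mathbb F_q}\mathbf 1\{P_I(s)=t\}\,\mathbf 1\{P_{I'}(s)=t\}.$$

This equals one if $I=I'$ and lies in $[0,11/q]$ otherwise. The hashed term is a sum of $2\cdot2^{\nu+j}q^2$ products.

The hashed term differs from $H_{ab}$ by at most $11/q$. It differs only when the two values of the finer coordinate are distinct and within $2^{-\nu-j}$. By (5), its expected absolute error is at most $22\cdot2^{-\nu-j}/q$.

Let $\widetilde H$ be the sum of the kept and hashed terms, and define

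$$L(f)=\frac12-\frac1{2p}\,\mathbb E\widetilde H.$$

**Number of averages.** Terms with $j<0$ have $a<\nu$ and $b<\kappa$, so together they use at most $2\cdot2^{\nu+\kappa}$ products. For each $j\ge0$, the kept terms use at most $8\cdot2^{\nu+\kappa-j}$. Since $q^2\le4\cdot2^{\kappa-3j/2}$, the hashed terms use at most $48j\,2^{\nu+\kappa-j/2}$. The number of averages is therefore at most

$$2\cdot2^{\nu+\kappa}\Big(2+16+48\sum_{j\ge0}j2^{-j/2}\Big)<2^{\nu+\kappa+10}.$$

**Error.** The sum of the dropped terms is at most one in absolute value. By (5), it is nonzero with probability at most $4\cdot2^{-\nu-\kappa/2}$. Adding the hashing errors and using (1) and (6),

$$2p\,|L(f)-(1-C(f))|\le\Big(4+132\sum_{j\ge0}j2^{-j/4}\Big)2^{-\nu-\kappa/2}.\tag{7}$$

**Choice of parameters.** Let $D=\lfloor\log_2k\rfloor-10$. If $D<2$, the constant loss $1/2$ suffices after enlarging $c_1$. Otherwise let $\kappa_0=\lceil\log_2(K+1)\rceil$.

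If $\kappa_0\le\lfloor D/2\rfloor$, use Case II with $\kappa=\kappa_0$ and $\nu=D-\kappa_0$. Then $K\le\sqrt k$, and the right side of (7) is $O(\sqrt K/k)$.

If not, use Case I with $\nu=\kappa=\lfloor D/2\rfloor$. Then $K=\Omega(\sqrt k)$, and the right side of (7) is $O(k^{-3/4})$.

Either way, at most $k$ averages are used and the error is $O(R(k,K)/p)$. □

### A.5 The floor without Assumption S (Theorem 3)

Let $m=2k$ and cut $(0,1)$ into $3m$ equal intervals. For $x\in[-1,1]^m$, let $M_x$ be the $3m\times3$ matrix whose $i$th block is

$$\frac1m\Big(\mathsf O+\frac{x_i}2(\mathsf A+\mathsf B)\Big).$$

As in Appendix A.3, with the three groups as columns, this defines a score $f_x\in\mathcal U$ that depends only on $(G,\xi)$. Symmetrizing (1) gives

$$C(f_x)=\frac12+\frac1{4p}Q_\Gamma(M_x,M_x),$$

where $Q_\Gamma$ is $Q$ with $\operatorname{sgn}(c-c')$ replaced by the antisymmetric matrix $\Gamma_{cc'}$.

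Copies of $\mathsf A+\mathsf B$ in different blocks are $Q_\Gamma$-orthogonal, because their column sums vanish. Within a block, $\alpha^\top\Gamma\beta=\chi/9$, so

$$Q_\Gamma(\mathsf A+\mathsf B,\mathsf A+\mathsf B)=2S(\alpha,\beta)\,\alpha^\top\Gamma\beta=-\frac{2\chi}{81}.$$

It follows that

$$\frac{C(f_x)+C(f_{-x})}2-C(f_0)=-\frac{\chi\,\|x\|_2^2}{648\,p\,m^2}.\tag{8}$$

Evaluate the adaptive loss at $f_0$ and record the $k$ features it uses. Their averages are affine in $x$, so they are constant on a subspace $N$ of codimension at most $k$. By induction over the features, every $f_x$ with $x\in N\cap[-1,1]^m$ triggers the same features and has the same loss as $f_0$.

Take an extreme point $x$ of $N\cap[-1,1]^m$. At most $k$ of its coordinates lie in $(-1,1)$. Otherwise a nonzero element of $N$ would be supported on those coordinates, contradicting extremality. Thus $\|x\|_2^2\ge k$. By (8), one of $C(f_x)$ and $C(f_{-x})$ differs from $C(f_0)$ by at least $|\chi|/(2592\,pk)$. □

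### A.6 One adaptive average (Proposition 2)

We use the following theorem of Kashin (1977) and Garnaev & Gluskin (1984). For $1\le n\le d$ there is a linear map $\mathbb R^d\to\mathbb R^n$ on whose kernel

$$\|x\|_2^2\le c\,n^{-1}\log(ed/n)\,\|x\|_1^2,$$

with $c$ universal. For $n>d$ we use an injective map instead.

Let $D=\lceil\log_2k\rceil$ and $n=\lfloor(k-1)/D^2\rfloor$. After enlarging $c_2$, we may assume $n\ge1$. Take $V=F_T(T)$, and let $\mu$ be the law of $(I_D(U),I_D(V),\delta)$. Define the bilinear form

$$\Lambda(\mu,\mu')=\sum_{a,b<D}\iint H_{ab}\,d\mu\,d\mu'.$$

By (5) and (6), $\Lambda(\mu,\mu)$ is within $4/k$ of the expectation in (1).

For a signed vector $x$, let $x^{ab}$ be its coarsening to the cells $(I_{a+1},I_{b+1},\delta)$. On these cells $H_{ab}$ is block diagonal, with $8\times8$ blocks and entries in $\{-1,0,1\}$. Hence

$$|\Lambda(x,x)|\le8\sum_{a,b<D}\|x^{ab}\|_2^2.$$

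First measure each $\mu^{ab}$ with the $n$ linear functionals given by the cited theorem. This uses at most $k-1$ fixed averages. By a fixed rule, choose a probability vector $\hat\mu$ with the same measurements, and put $x=\mu-\hat\mu$. Each $x^{ab}$ lies in the corresponding kernel and has $\ell_1$ norm at most 2. Therefore $|\Lambda(x,x)|=O(D^3/n)=O(\log^5k/k)$.

Finally,

$$\Lambda(\mu,\hat\mu)+\Lambda(\hat\mu,\mu)-\Lambda(\hat\mu,\hat\mu)=\Lambda(\mu,\mu)-\Lambda(x,x).$$

Given $\hat\mu$, the left side is affine in $\mu$, so it is one further average. Substituting it for the expectation in (1) estimates $C(f)$ to within $O(\log^5k/(pk))$. One minus this estimate is the required loss. □
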